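# Robust Routing in Changing Topologies: a Direct Proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Résumé** Berthomé, Gastal et Lisser ont montré que le routage dans une suite croissante de graphes orientés, avec des coûts d'installation et de désinstallation, est NP-complet dès deux graphes dont le premier est un chemin. Nous en donnons une preuve courte, qui part de SAT et n'utilise qu'un gadget à deux sommets. Si l'on admet la NP-complétude du chemin hamiltonien, une seule identité de comptage suffit.

**Abstract** When a network grows, its operator may reroute a connection, paying for each arc installed or removed. Berthomé, Gastal and Lisser showed that the resulting decision problem on digraphs is NP-complete, already for two graphs of which the first is a path. We give a short proof that starts from Satisfiability and uses a single gadget with two vertices. It needs no hardness result about graphs. We also show that, if the NP-completeness of Hamiltonian Path is granted, one counting identity suffices.

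## 1 Introduction

A shortest path is easy to compute in a fixed network with nonnegative weights. If the network evolves and removing a link has a price, however, keeping an old link amounts to a saving. Berthomé, Gastal and Lisser [2] model this situation by the Robust Routing in Changing Topologies problem ($RRCT$). Their main theorem states that its decision version is NP-complete, even with two network states of which the first is a path.

Hardness proofs for this problem and its relatives fall into three families. The first starts from Hamiltonicity. The proof in [2] splits each vertex into an arc that is expensive to remove, and joins these arcs by heavy connecting arcs. The second starts from disjoint paths. It is used for recoverable shortest paths [3] and, in [11], for a variant of the incremental shortest paths of [12]. Applied to $RRCT$, it gives a very short reduction, but the work then lies in the theorem of Fortune, Hopcroft and Wyllie on two disjoint paths [6]. The third starts from satisfiability and has been applied to neighbouring problems. In [5], the first of two graphs encodes the truth assignment, so it is not a path. In [8], three kinds of gadgets are combined, and a case analysis controls the order in which they are visited.

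The first two families reach $RRCT$ in two stages: a gadget construction shows that some graph problem is hard, and a further reduction introduces the costs. Our observation is that the costs make the first stage unnecessary. When two routes traverse one link in opposite directions, an uninstallation cost can stop a path from changing routes there. This gives a complete proof from Cook's theorem [4], with one gadget and one local inequality.

Two ingredients are borrowed. Arranging the clauses in series, with complementary literals excluding each other, comes from the reduction for paths with forbidden pairs [7]; see also [14] for forbidden transitions. Our gadget acts as a negative cycle of length two, and such cycles are a known source of hardness for shortest paths [1, 10]. We claim no priority for either idea.

Section 2 recalls the problem and presents the gadget on an example. Section 3.1 contains the proof. Section 3.2, which is independent of it, shortens the argument of [2] for readers who prefer to start from Hamiltonicity. Section 4 concludes.

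## 2 The Robust Routing in Changing Topologies Problem

### 2.1 Definition

Graphs are directed and have no parallel arcs. As in [2], paths are simple, *i.e.*, they repeat no vertex. We identify a path with its set of arcs.

Let $G_t=(V_t,E_t)$, $1\le t\le s$, be graphs, each a subgraph of the next. Every arc has a weight $w$, an installation cost $\iota$ and an uninstallation cost $\delta$. These are nonnegative integers, extended to sets of arcs by summation. Given $o,d\in V_1$, a *solution* is a sequence $X=(X_1,\dots,X_s)$ in which $X_t$ is a path from $o$ to $d$ in $G_t$. Its cost is

$$\varphi(X)=\iota(X_1)+\sum_{t=1}^{s}w(X_t)+\sum_{t=1}^{s-1}\big(\delta(X_t\setminus X_{t+1})+\iota(X_{t+1}\setminus X_t)\big).$$

**Decision Problem ($RRCTd$)**

*Instance:* graphs $G_1\subset\dots\subset G_s$, costs $w,\iota,\delta$, vertices $o,d$ and a bound $b$.

*Question:* Is some solution of cost at most $b$?

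In all the instances built below, $s=2$, $\iota=0$, and $G_1$ is a path from $o$ to $d$. Then $X_1=E_1$ is forced, and

$$\varphi=w(E_1)+w(X_2)+\delta(E_1\setminus X_2).\tag{1}$$

### 2.2 Example

Let $G_1$ be the route $o,u,v,d$, and obtain $G_2$ by adding the route $o,v,u,d$. Set $w(o,u)=w(v,d)=1$ and $\delta(u,v)=2$, all other costs being zero. Table 1 lists the four solutions.

| $X_2$ | $w(E_1)$ | $w(X_2)$ | $\delta(E_1\setminus X_2)$ | $\varphi$ |
|---|---|---|---|---|
| $o,u,v,d$ | 2 | 2 | 0 | 4 |
| $o,v,u,d$ | 2 | 0 | 2 | 4 |
| $o,u,d$ | 2 | 1 | 2 | 5 |
| $o,v,d$ | 2 | 1 | 2 | 5 |

**Table 1.** Following a route versus changing routes

The two routes cost the same, and starting on one to finish on the other costs more. We shall use one such pair $u,v$ for every two contradictory literals of a formula.

## 3 Problem Complexity

**Theorem 1 ([2]).** *$RRCTd$ is NP-complete, and remains so when $s=2$ and $G_1$ is a simple path.*

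### 3.1 Reduction from Satisfiability

*Proof.* A solution can be checked and its cost evaluated in polynomial time, so $RRCTd$ is in NP. For hardness we use the following NP-complete problem [4, 9].

**Satisfiability (SAT)**

*Instance:* clauses $C_1,\dots,C_m$, each a set of literals.

*Question:* Can one choose a literal in each clause without choosing both a variable and its negation?

A *conflict* is a pair formed by an occurrence of a literal $x$ and an occurrence of $\neg x$. Number the conflicts $1,\dots,k$. We may assume $k\ge1$, by adding a clause $\{y,\neg y\}$ if necessary.

*The graphs.* The vertices are the *hubs* $h_0=o,h_1,\dots,h_m=d$, and two vertices $u_i,v_i$ for each conflict $i$. Each occurrence of a literal in $C_j$ has a *route* from $h_{j-1}$ to $h_j$. This route runs through the conflicts $i$ of that occurrence in increasing order. It visits $u_i$ then $v_i$ if the literal is positive, and $v_i$ then $u_i$ if it is negative. Let $G_1$ be the path $o,u_1,v_1,\dots,u_k,v_k,d$, and let $G_2$ be the union of $G_1$ and all the routes.

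Exactly two routes meet $\{u_i,v_i\}$, one positive and one negative. They do so as follows, which defines the arcs $e_i$ and $f_i$:

$$\cdots\xrightarrow{\;e_i\;}u_i\longrightarrow v_i\xrightarrow{\;f_i\;}\cdots\qquad\text{and}\qquad\cdots\longrightarrow v_i\longrightarrow u_i\longrightarrow\cdots\tag{2}$$

*The costs.* The weight of an arc lying on a route is the number of times it appears in the list $e_1,f_1,\dots,e_k,f_k$. Every other arc has weight $2k+1$. Set $\delta(u_i,v_i)=2$ for each $i$, and let all other transition costs be zero. Finally, let $b=w(E_1)+2k$. Since $k$ is at most quadratic in the size of the formula, the construction takes polynomial time.

We claim that *a path $X_2$ from $o$ to $d$ gives $\varphi\le b$ if and only if it is a concatenation of routes.* If $X_2$ has an arc lying on no route, both conditions fail. Otherwise, writing $[\cdot]$ for the indicator of a statement, (1) becomes

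$$\varphi=w(E_1)+\sum_{i=1}^k c_i,\qquad c_i=[e_i\in X_2]+[f_i\in X_2]+2\,[(u_i,v_i)\notin X_2].$$

The only arcs that $X_2$ can use at $u_i$ and $v_i$ are the six shown in (2).

- If $(u_i,v_i)\in X_2$, then $(v_i,u_i)\notin X_2$, because $X_2$ is simple. So $X_2$ enters $u_i$ by $e_i$ and leaves $v_i$ by $f_i$, and $c_i=2$.
- If $(u_i,v_i)\notin X_2$, then $c_i\ge2$, with equality exactly when $X_2$ uses neither $e_i$ nor $f_i$. In that case only the three arcs of the negative route remain, and $X_2$ uses all or none of them.

Thus $c_i\ge2$, with equality exactly when $X_2$ avoids $\{u_i,v_i\}$ or traverses it in one of the two ways shown in (2). Hence $\varphi\le b$ if and only if this holds for every $i$, that is, if and only if $X_2$ changes routes only at hubs. This proves the claim.

A concatenation of routes from $o$ to $d$ amounts to a choice of one literal in each clause. It is a simple path exactly when no two of the chosen occurrences form a conflict. Therefore a solution of cost at most $b$ exists if and only if the formula is satisfiable. □

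All costs are polynomially bounded, so the hardness holds in the strong sense, as it does in [2].

### 3.2 Reduction from Hamiltonian Path

The following problem is NP-complete [13, Theorem 7.46].

**Hamiltonian Path (HP)**

*Instance:* a digraph $H$ on the vertices $1,\dots,n$, with $n\ge2$.

*Question:* Does some path of $H$ from $1$ to $n$ visit every vertex?

If this result is granted, the argument of [2] can be cut to a few lines. We keep its idea of splitting vertices, but we split the *complete* digraph instead of $H$. The graph so obtained already contains a suitable path $G_1$. This removes the separate family of connecting arcs, the duplicated first vertex, the costs $n$ and $n^2$, and the subdivision needed to avoid parallel arcs.

*Second proof of hardness.* Let $G_2$ have vertices $1,1',\dots,n,n'$, an arc $(i,i')$ for every $i$, and an arc $(i',j)$ for all $i\ne j$. Let $G_1$ be its path $1,1',2,2',\dots,n,n'$, from $o=1$ to $d=n'$. Set $\delta(i,i')=1$ for every $i$, and $w(i',j)=1$ whenever $(i,j)$ is not an arc of $H$. All other costs are zero, and $b=w(E_1)$.

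The possible paths $X_2$ are exactly $i_1,i_1',\dots,i_r,i_r'$, where $1=i_1,\dots,i_r=n$ are distinct. By (1),

$$\varphi-b=(n-r)+\#\{\ell<r:(i_\ell,i_{\ell+1})\text{ is not an arc of }H\}.$$

Both terms are nonnegative, so $\varphi\le b$ if and only if $i_1,\dots,i_r$ is a Hamiltonian path of $H$. □

The conclusion of [2] asks about constant transition costs. The same construction gives NP-completeness for the constants $\iota=0$ and $\delta=1$. Indeed, $\delta$ plays no role outside $E_1$, so it suffices to raise both $w$ and $\delta$ by one on each arc $(i',i+1)$. By (1), this adds $2(n-1)$ to the cost of every solution, and we add the same amount to $b$.

## 4 Conclusion

We have derived the NP-completeness of $RRCTd$, for two graphs of which the first is a path, directly from Satisfiability. The proof rests on the cost comparison of Table 1, and it bypasses both Hamiltonicity and disjoint paths. When the hardness of Hamiltonian Path is taken as known, one identity with costs in $\{0,1\}$ is enough.

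Neither construction keeps $G_2$ planar. We do not know whether the planar case can be settled by an equally short argument.
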